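# The Price of Private Feasible Sets in Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization in which each of $n$ learners has a private feasible set and the network is charged for the sum of their actions. The Distributed Follow-the-Perturbed-Leader (D-FPL) method of Wang et al. (2023) runs unchanged in this setting, although its messages contain only gradients. We ask whether any protocol that shares only gradients can do better, and determine the minimax regret up to absolute constants. In dimension $d$ and over $T$ rounds, it is
$$\Theta\Big(\min\Big\{\sqrt{nT},\ d^{1/4}\sqrt T,\ T/\log T\Big\}\Big),$$
whereas a planner who knows all the sets attains $\mathcal O(\sqrt T)$. D-FPL attains the middle term, so its dimension factor is unavoidable for large networks and long horizons. The lower bound holds for linear losses, even with unlimited computation, shared randomness and immediate access to every past gradient.

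## Introduction

In distributed online convex optimization, all learners usually choose from one common set. Resource allocation has a different structure. In demand response, for example, each building knows its own feasible consumption profiles, while the cost depends on total consumption.

Formally, learner $i\in\{1,\dots,n\}$ owns a set $\mathcal K_i\subset\mathbb R^d$ and plays $\mathbf x_{t,i}\in\mathcal K_i$ at round $t$. The joint action $\mathbf x_t=\sum_i\mathbf x_{t,i}$ lies in the Minkowski sum $\mathcal K=\mathcal K_1+\dots+\mathcal K_n$. Learner $j$ then observes the gradient $\nabla_{t,j}=\nabla f_{t,j}(\mathbf x_t)$ of a local loss. With $f_t=\frac1n\sum_jf_{t,j}$, performance is measured by
$$\mathrm{Regret}=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).\tag{1}$$

Wang et al. (2023) designed D-FPL for a common set, but two of its properties suit this problem. Its messages are linear combinations of gradients. Its action is an average of linear optimization outputs, and these add under Minkowski sums. Learners who run it on their own sets therefore jointly run it on $\mathcal K$, which none of them knows. Euclidean projections are not additive in this way.

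The regret bound of D-FPL grows with the dimension, which Wang et al. attribute to the perturbation method. This raises the following question.

> If learners share their gradients but not their sets, can they match a central planner, or is the dimension factor of D-FPL necessary?

One might expect them to match the planner. With linear losses, (1) is a sum of $n$ separate regrets, and each learner observes everything that enters its own term. Indeed, when the sets lie in orthogonal subspaces, separately tuned step sizes recover the planner's rate (Streeter and McMahan 2010). We show that this fails for general sets. The contributions are as follows.

- We prove a lower bound for all protocols that share only gradients. It exceeds the planner's regret by a polynomial factor and persists under limited extra communication. This is the main contribution.
- We show that D-FPL has regret $\mathcal O(d^{1/4}\sqrt T)$ with private sets. Together with two other known methods, it matches the lower bound for every $n$, $d$ and $T$.
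- We deduce that no choice of perturbation, sampling or blocking gives Follow-the-Perturbed-Leader (FPL) a dimension-free regret of $o(T/\log T)$, as long as it uses oracle answers only by averaging them with weights that do not depend on those answers.

## Related Work

### Projection-Free Online Learning

Online Frank-Wolfe has regret $\mathcal O(T^{3/4})$ with one linear optimization per round (Hazan and Kale 2012). Building on FPL (Kalai and Vempala 2005), Hazan and Minasyan (2020) obtained a dimension-dependent $\mathcal O(T^{2/3})$ bound for smooth losses. Wang et al. (2023) extended that approach to networks.

Recent lower bounds show that $T^{3/4}$ is the optimal dimension-free rate with one call per round (Sinha 2026; Weibel et al. 2026; Aggarwal 2026). Those bounds come from a limited oracle budget, and the rate returns to $\sqrt T$ when the budget is large. Our lower bound allows each learner a complete description of its set.

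### Composing Learners Without Coordination

The closest work is that of Farina, Kroer, and Sandholm (2019). They build a regret minimizer for a Minkowski sum by giving the same gradient to a learner for each summand. Ghai et al. (2022) use a similar reduction for product sets. Both bound the joint regret by the sum of the local regrets. We determine the best guarantee that any such composition can have in terms of the size of $\mathcal K$. We know of no earlier lower bound for this problem beyond the classical $\Omega(\sqrt T)$.

Another approach is to let all learners respond to one public forecast. FPL serves this purpose in U-calibration (Kleinberg et al. 2023; Luo, Senapati, and Sharan 2024). There, the optimal rate is already forced by a single known loss, so it reveals no cost of decentralization. Fishelson and Mohri (2026) attain Euclidean calibration error $\mathcal O(T/\log T)$ using harmonic weights, and our third upper bound is an application of their method. Calibration lower bounds do not imply ours, since our learners need not make forecasts.

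## Main Results

### Preliminaries

All norms are Euclidean. We write $\mathbf g_t=\frac1n\sum_j\nabla_{t,j}$ and $\mathbf g_{1:t}=\sum_{s\le t}\mathbf g_s$.

**Assumption 1.** *Each $\mathcal K_i$ is nonempty, compact and convex, and $\|\mathbf x\|\le D$ for all $\mathbf x\in\mathcal K$.*

**Assumption 2.** *The local losses are convex, are fixed in advance, and have gradients of norm at most $G$ on $\mathcal K$.*

**Definition 1.** *For a compact convex set $\mathcal C$, let $\mathcal M_{\mathcal C}(\mathbf y)=\max_{\mathbf x\in\mathcal C}\langle\mathbf y,\mathbf x\rangle$, and let $\mathcal O_{\mathcal C}(\mathbf y)$ be a measurably chosen maximizer.*

**Definition 2.** *A protocol is **local** if $\mathbf x_{t,i}$ is a measurable function of $i$, $\mathcal K_i$, the past gradients of all learners, and a shared random seed. It may depend on $n,d,T,G,D$. We denote by $\mathcal R(n,d,T)$ the infimum, over local protocols, of the worst-case expected regret under Assumptions 1 and 2.*

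**Remark 1.** Every protocol that exchanges only gradient information, over any network, is local. Learners do not observe one another's actions or their sum, since these could be used to encode the sets.

**Theorem 1.** *For all $n,d\ge1$ and $T\ge2$, with absolute implied constants,*
$$\mathcal R(n,d,T)=\Theta\Big(GD\min\Big\{\sqrt{nT},\ d^{1/4}\sqrt T,\ \frac T{\log T}\Big\}\Big).$$

**Remark 2.** Suppose $G=D=1$. A planner reaches average regret $\epsilon$ in $\mathcal O(\epsilon^{-2})$ rounds. When $n$ and $d$ are unrestricted, local protocols need $\exp(\Theta(1/\epsilon))$ rounds.

### Methods

#### Distributed Follow-the-Perturbed-Leader

Let $P$ be the symmetric, doubly stochastic communication matrix, and let $\mathbf v$ be uniform on the unit ball. Starting from $\mathbf z_{0,i}=\mathbf 0$, learner $i$ runs D-FPL with its own oracle:
$$\mathbf x_{t,i}=\mathbb E_{\mathbf v}\big[\mathcal O_{\mathcal K_i}(-\mathbf z_{t-1,i}+\mathbf v/\eta)\big],\qquad \mathbf z_{t,i}=\sum_jP_{ij}\mathbf z_{t-1,j}+\nabla_{t,i}.\tag{2}$$
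The network enters through $\tau=\max_i\sum_{k\ge0}\sum_j|(P^k)_{ij}-1/n|$, which we assume is finite. Uniform averaging on the complete graph has $\tau\le2$.

**Theorem 2.** *Let $\eta=\frac1G\sqrt{\frac{2}{\sqrt d(1+2\tau)T}}$. Under Assumptions 1 and 2, the protocol (2) satisfies*
$$\mathrm{Regret}\le GD\,d^{1/4}\sqrt{(2+4\tau)T}.$$

**Remark 3.** For linear losses, replacing the expectation in (2) by one sample leaves the expected regret unchanged. One linear optimization per learner per round then suffices.

#### Methods for Few Learners or High Dimension

For small $n$, each learner can run online gradient descent (Zinkevich 2003), tuned to the diameter of its own set.

For large $n$ and $d$, we use harmonic weights, following Fishelson and Mohri (2026). Let $H_k=\sum_{s=1}^k1/s$, with $H_0=0$. Learner $i$ computes
$$\mathbf u_{s,i}=\mathcal O_{\mathcal K_i}\Big(-\sum_{t<s}\frac{\mathbf g_t}{s-t}\Big),\qquad \mathbf x_{t,i}=\frac1{H_{t-1}}\sum_{s<t}\frac{\mathbf u_{s,i}}{t-s}\quad(t\ge2),\tag{3}$$
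and starts with $\mathbf x_{1,i}=\mathbf u_{1,i}$.

**Theorem 3.** *Under Assumptions 1 and 2, separate gradient descent has regret at most $2GD\sqrt{nT}$, and the protocol (3) has regret at most $(\pi+2)GDT/H_T$.*

### Lower Bound

The lower bound holds for a larger class of protocols. A protocol with *$B$ bits of advice* also has a coordinator, who knows all the sets, the seed and the entire past. The coordinator sends each learner at most $B$ bits in total, on a schedule fixed in advance.

**Theorem 4.** *Let $L=2^h$ for an integer $h\ge1$. Suppose that $n\ge L$, $d\ge10^5L^2$ and $T\ge Lh^2$. For every local protocol with at most $L/8$ bits of advice, there are polytopes and linear losses satisfying Assumptions 1 and 2 such that*
$$\mathbb E[\mathrm{Regret}]\ge10^{-5}\,GD\sqrt{LT}.$$
*All learners have the same local loss in this instance.*

The constants have not been optimized. The theorem also has a consequence for a single learner. Call a method *non-adaptive* if it plays weighted averages of oracle answers, with queries and weights determined by past gradients and internal randomness alone.

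**Corollary 1.** *However many oracle calls it makes, every non-adaptive method has worst-case expected regret $\Omega(GD\min\{d^{1/4}\sqrt T,\ T/\log T\})$ on linear losses.*

**Remark 4.** The corollary covers FPL with any perturbation law that depends only on past gradients, along with its sampled and blocked versions. Linear losses are smooth. Hence the dimension dependence discussed by Wang et al. (2023) cannot be removed within this family.

## Theoretical Analysis

We prove the upper bounds first, then Theorem 4, and finally Theorem 1 and Corollary 1. For the upper bounds, let $\mathbf x^*$ attain the minimum in (1). Convexity gives $\mathrm{Regret}\le\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle$.

### Proof of Theorem 2

We use the potential analysis of FPL (Abernethy et al. 2014) and the standard estimate for smoothing over a ball (Duchi, Bartlett, and Wainwright 2012). The additional observation is that directional widths add under Minkowski sums, which controls disagreement between learners.

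Define $X_i(\mathbf y)=\mathbb E[\mathcal O_{\mathcal K_i}(\mathbf y+\mathbf v/\eta)]$ and $\Phi(\mathbf y)=\mathbb E[\mathcal M_{\mathcal K}(\mathbf y+\mathbf v/\eta)]$. Since $\mathcal M_{\mathcal K}=\sum_i\mathcal M_{\mathcal K_i}$, we have $\nabla\Phi=\sum_iX_i$.

**Lemma 1.** *If $\|\mathbf y_i-\mathbf y\|\le\epsilon$ for every $i$, then $\|\sum_iX_i(\mathbf y_i)-\nabla\Phi(\mathbf y)\|\le\eta\sqrt d\,D\epsilon$.*

*Proof.* Let $V_d$ be the volume of the unit ball. For $\mathbf w$ uniform on the sphere, $2V_{d-1}=dV_d\,\mathbb E|w_1|\le\sqrt d\,V_d$. Shifting the ball by a distance $s$ uncovers volume at most $sV_{d-1}$. Thus $\mathbf y_i+\mathbf v/\eta$ and $\mathbf y+\mathbf v/\eta$ have total variation distance at most $\eta\epsilon\sqrt d/2$. For every unit vector $\mathbf q$, it follows that
$$\langle\mathbf q,X_i(\mathbf y_i)-X_i(\mathbf y)\rangle\le\tfrac12\eta\epsilon\sqrt d\,\big(\mathcal M_{\mathcal K_i}(\mathbf q)+\mathcal M_{\mathcal K_i}(-\mathbf q)\big).$$
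Summed over $i$, the last factor becomes $\mathcal M_{\mathcal K}(\mathbf q)+\mathcal M_{\mathcal K}(-\mathbf q)\le2D$. ∎

Taking all $\mathbf y_i$ equal shows that $\Phi$ is $\eta\sqrt dD$-smooth. Therefore
$$\langle\mathbf g_t,\nabla\Phi(-\mathbf g_{1:t-1})\rangle\le\Phi(-\mathbf g_{1:t-1})-\Phi(-\mathbf g_{1:t})+\tfrac12\eta\sqrt dDG^2.$$
Unrolling (2) gives $\|\mathbf z_{t,i}-\mathbf g_{1:t}\|\le\tau G$. By Lemma 1,
$$\|\mathbf x_t-\nabla\Phi(-\mathbf g_{1:t-1})\|\le\eta\sqrt dD\tau G.$$
We sum over $t$ and use $\Phi(\mathbf 0)\le D/\eta$ and $\Phi(\mathbf y)\ge\langle\mathbf y,\mathbf x^*\rangle$ to obtain
$$\mathrm{Regret}\le D/\eta+\eta\sqrt dDG^2T(\tfrac12+\tau).$$
Substituting $\eta$ completes the proof. ∎

### Proof of Theorem 3

Let $D_i$ be the diameter of $\mathcal K_i$, attained by $\mathbf d_i\in\mathcal K_i-\mathcal K_i$. Every signed sum $\sum_i\pm\mathbf d_i$ lies in $\mathcal K-\mathcal K$. Averaging its squared norm over the signs gives $\sum_iD_i^2\le4D^2$. Gradient descent has linearized regret at most $GD_i\sqrt T$ on $\mathcal K_i$, and Cauchy–Schwarz proves the first claim.

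For the second claim, we use Hilbert's inequality in Schur's form (Hardy, Littlewood, and Pólya 1952). For real sequences $a$ and $b$, it states that
$$\Big|\sum_{s\ne t}\frac{a_sb_t}{t-s}\Big|\le\pi\|a\|\,\|b\|.$$
Applying it to each coordinate and using Cauchy–Schwarz extends it to inner products of vectors. The point $\mathbf u_s=\sum_i\mathbf u_{s,i}$ minimizes $\langle\sum_{t<s}\mathbf g_t/(s-t),\cdot\rangle$ over $\mathcal K$. Hence
$$\begin{aligned}\sum_tH_{t-1}\langle\mathbf g_t,\mathbf x_t\rangle=\sum_{s<t}\frac{\langle\mathbf g_t,\mathbf u_s\rangle}{t-s}&\le\pi GDT+\sum_{t<s}\frac{\langle\mathbf g_t,\mathbf u_s\rangle}{s-t}\\&\le\pi GDT+\sum_tH_{T-t}\langle\mathbf g_t,\mathbf x^*\rangle.\end{aligned}$$
Since $\sum_{k=0}^{T-1}(H_T-H_k)=T$, replacing every harmonic number by $H_T$ changes each side by at most $GDT$. Dividing by $H_T$ proves the claim. ∎

### Proof of Theorem 4

The difficulty is to make one loss sequence hard for many sets while keeping their sum small. We give each of $L$ learners a polytope on which it must guess $L$ hidden bits, at a total cost of order $\sqrt{LT}$. Each polytope has radius of order $\sqrt L$. If the polytopes were aligned, their sum would have radius of order $L^{3/2}$, and we would recover only the classical bound. Random orientations reduce this radius to $\mathcal O(L)$.

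A hidden path in a binary tree is a standard source of online lower bounds (Littlestone 1988). We also use the dyadic decomposition of prefixes familiar from continual counting (Dwork et al. 2010).

By rescaling, we may take $G=4$ and $D=310L$. Learners $i>L$ receive the set $\{\mathbf 0\}$. We extend the protocol arbitrarily, keeping it local and feasible, to instances that violate Assumption 1.

#### The Construction

**Gadgets.** A gadget $k$ has an interval $I_k=\{l_k+1,\dots,r_k\}\subseteq\{1,\dots,L\}$ and a weight $w_k$. There are two kinds.

- For each $j\le L$ there is a *guess gadget*, indexed by $j$, with interval $\{j\}$ and weight $1$.
- For each dyadic interval of length $1,2,\dots,L/2$ there is a *guard gadget*, with weight $w_k=1/h+\sqrt{|I_k|/L}$.

There are at most $3L$ gadgets, and every weight is at most $2$. Summing a geometric series gives
$$\sum_{k\in\mathcal S}w_k\le4\quad\text{for every family }\mathcal S\text{ of guards with distinct lengths.}\tag{4}$$

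Let $N=2^{14}L$. Each gadget receives two coordinate subspaces $E_k^+$ and $E_k^-$ of dimension $N$, all mutually orthogonal. This uses at most $6LN\le d$ coordinates. A *random sign vector* in one of these subspaces has independent uniform coordinates $\pm N^{-1/2}$, and thus has norm one. Draw independent random sign vectors $\mathbf e_k^\pm\in E_k^\pm$, called *keys*, and put $\mathbf e_k=\mathbf e_k^++\mathbf e_k^-$. The same keys are used for all learners.

**Sets.** Given the keys, we repeat the following construction independently for each learner $i\le L$, suppressing the index $i$. Draw a uniform hidden string $\alpha^*\in\{\pm1\}^L$ and independent uniform orientations $s_k\in\{\pm1\}$. Each gadget has two functions of $\alpha\in\{\pm1\}^L$, specified by tables.

- The vector $\mathbf b_k(\alpha)\in E_k^{-s_k}$ has one table entry for each prefix $\alpha_{\le l_k}$.
- For a guard, $\mathbf a_k(\alpha)\in E_k^{s_k}$ has one entry for each prefix $\alpha_{\le r_k}$.
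- For a guess gadget, $\mathbf a_j(\alpha)=\alpha_j\mathbf a'_j(\alpha_{<j})\in E_j^{s_j}$, where $\mathbf a'_j$ has one entry for each prefix $\alpha_{<j}$.

In each table, the entry indexed by a prefix of $\alpha^*$ is set so that
$$\mathbf a_k(\alpha^*)=\mathbf e_k^{s_k},\qquad\mathbf b_k(\alpha^*)=\mathbf e_k^{-s_k}.\tag{5}$$
All other entries are fresh independent random sign vectors, called *decoys*. The learner's set is the convex hull of the $2^L$ points
$$\mathbf c(\alpha)=\sum_k\sqrt{w_k}\,\big(\mathbf a_k(\alpha)-\mathbf b_k(\alpha)\big).$$
We write $J(\alpha)$ for the first position at which $\alpha$ differs from $\alpha^*$, with $J(\alpha^*)=L+1$.

**Losses.** Let $\ell=\lfloor T/L\rfloor\ge h^2$ and $\delta=1/(8\sqrt\ell)$. There are $L$ epochs of $\ell$ rounds, and any remaining rounds have zero loss. The binary expansion of $j-1$ partitions $\{1,\dots,j-1\}$ into dyadic intervals whose lengths strictly decrease from left to right. Let $\mathcal P_j$ be the corresponding guards.

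In round $t$ of epoch $j$, every local loss is $-\langle\mathbf p_t,\cdot\rangle$, where
$$\mathbf p_t=\xi_t^+\mathbf e_j^++\xi_t^-\mathbf e_j^-+8h\delta\sum_{k\in\mathcal P_j}\sqrt{w_k}\,\mathbf e_k.\tag{6}$$
The coins $\xi_t^\pm\in\{\pm1\}$ are independent and have mean $\delta$. By (4), $\|\mathbf p_t\|^2\le2+512h^2\delta^2\le10$, so Assumption 2 holds. Let $\boldsymbol\mu_j$ be the mean of (6) over the coins.

#### The Sum of the Sets Is Small

**Lemma 2.** *With probability at least $0.9$, every point of $\mathcal K$ has norm at most $310L$.*

*Proof.* We begin with a general estimate. Let $U_1,\dots,U_L$ be independent random finite subsets of a fixed $d'$-dimensional space. Suppose that for all unit $\mathbf q$ and all $\lambda>0$,
$$\mathbb E\exp\big(\lambda\max_{\mathbf u\in U_i}\langle\mathbf q,\mathbf u\rangle\big)\le Qe^{\lambda^2\nu^2/2}.$$
The unit sphere has a $1/2$-net of size at most $5^{d'}$. The norm of a vector is at most twice its largest inner product with that net. Bounding the maximum over the net by a sum of exponentials and applying Jensen's inequality gives
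$$\mathbb E\max_{\mathbf u_i\in U_i}\Big\|\sum_i\mathbf u_i\Big\|\le\inf_{\lambda>0}\frac2\lambda\ln\big(5^{d'}Q^Le^{L\lambda^2\nu^2/2}\big)=2\nu\sqrt{2L(L\ln Q+d'\ln5)}.\tag{7}$$

Now split $\mathbf c(\alpha)$ into three parts, according to the position of $I_k$ relative to $J=J(\alpha)$.

*Gadgets with $r_k<J$.* By (5), this part equals $\sum_{k:r_k<J}s_k\sqrt{w_k}(\mathbf e_k^+-\mathbf e_k^-)$. Condition on the keys. For all learners, these vectors lie in one space of dimension at most $3L$. Order the gadgets by $r_k$. The inner products with a unit $\mathbf q$ are then partial sums of a Rademacher series whose squared coefficients sum to at most $4$. By Lévy's maximal inequality, the upper tail of their maximum is at most twice that of the full sum. Thus (7) applies with $Q=2$ and $\nu=2$, and gives at most $14L$.

*Gadgets with $J\in I_k$.* Their total weight is at most $5$, by (4). This part has norm at most $\sqrt{10}$ for each learner, and contributes at most $4L$ in total.

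*Gadgets with $l_k\ge J$.* All entries in this part are decoys. Condition on the hidden strings and orientations. For fixed $\alpha$, the nonzero coordinates are independent symmetric signs of magnitude at most $\sqrt{2/N}$. Summing over the $2^L$ strings shows that (7) applies with $Q=2^L$, $\nu^2=2/N$ and $d'\le6LN$. It gives at most $13L$.

Therefore $\mathbb E\max_{\mathbf x\in\mathcal K}\|\mathbf x\|\le31L$, and Markov's inequality finishes the proof. ∎

#### Every Wrong Guess Is Costly

The guards ensure that a learner cannot profit from a string that left $\alpha^*$ in an earlier epoch.

**Lemma 3.** *With probability at least $0.99$, for every learner $i\le L$, every epoch $j$ and every $\alpha$,*
$$\langle\boldsymbol\mu_j,\mathbf c(\alpha^*)-\mathbf c(\alpha)\rangle\ge2\delta\cdot\mathbf 1[\alpha_j\ne\alpha_j^*].\tag{8}$$

*Proof.* Consider a decoy of a guard $k$ whose indexing prefix first differs from $\alpha^*$ at position $J$. Call $u=r_k-J+1\ge1$ its *age*. For each learner and guard, there are at most $2^u$ decoys of age $u$. Put
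$$\theta(u)=\tfrac1{32}\big(1/h+\sqrt{u/L}\big).$$
The inner product of a decoy with $\mathbf e_k$ is an average of $N$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $\theta(u)$ with probability at most
$$2e^{-N\theta(u)^2/2}\le2e^{-8(L/h^2+u)}\le2e^{-2h-8u},$$
where we used $2^h\ge h^3/4$ for integers $h\ge1$. The probability that this happens for any decoy of any guard is at most
$$2L^2\sum_{u\ge1}2^{u+1}e^{-2h-8u}<0.01.$$
Suppose that it happens for none.

Let $S_k(\alpha)=\langle\mathbf e_k,\mathbf a_k(\alpha)-\mathbf b_k(\alpha)\rangle$, which is at most $2$. Then
$$\langle\boldsymbol\mu_j,\mathbf c(\alpha)\rangle=\delta\Big(S_j(\alpha)+8h\sum_{k\in\mathcal P_j}w_kS_k(\alpha)\Big).\tag{9}$$
Write $J=J(\alpha)$. By (5), $S_k(\alpha)=0$ whenever $r_k<J$. So (9) is zero when $J>j$, and in particular when $\alpha=\alpha^*$. When $J=j$, we have $S_j(\alpha)=-2$, and (9) equals $-2\delta$.

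It remains to consider $J<j$. Let $k\in\mathcal P_j$ be the guard whose interval contains $J$. Earlier guards in $\mathcal P_j$ have score zero. The score of $k$ is $-1$ plus one decoy term, and each later score consists of two decoy terms.

The later intervals have total length less than $|I_k|$. All these decoys therefore have age at most $2|I_k|$, and each term has absolute value at most $\theta(2|I_k|)\le w_k/16$. By (4),
$$\sum_{k'\in\mathcal P_j}w_{k'}S_{k'}(\alpha)\le-w_k+4\cdot2\cdot\frac{w_k}{16}=-\frac{w_k}2\le-\frac1{2h}.$$
Hence (9) is at most $\delta(2-4)=-2\delta$. Since $\alpha_j\ne\alpha^*_j$ implies $J\le j$, this proves (8). ∎

#### Learners Often Guess Wrongly

Write $\mathbf x_{t,i}$ as a convex combination of the points $\mathbf c(\alpha)$, using the coefficient vector of least norm. For $t$ in epoch $j$, let $\epsilon_{t,i}\in[0,1]$ be the total coefficient of strings with $\alpha_j\ne\alpha^*_j$.

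**Lemma 4.** *For each $i\le L$, we have $\sum_{t\le L\ell}\mathbb E[\epsilon_{t,i}]\ge L\ell/4$.*

*Proof.* Let $Z$ consist of the seed and the orientations and tables of learner $i$. It determines $\mathcal K_i$. Given $\alpha^*$ and the orientations, the entries fixed by (5) are independent random sign vectors, just like the decoys. Consequently, $Z$ is independent of $\alpha^*$.

Let $Y_j$ be the list of pairs $(\alpha_j^*\xi_t^{s_j},\ \xi_t^{-s_j})$ over the rounds of epoch $j$. The pairs $(\alpha^*_j,Y_j)$ are independent across epochs and independent of $Z$. Put $F_j=(Z,\alpha^*_{<j},Y_1,\dots,Y_j)$.

The variables $Z$ and $\alpha^*_{<j}$ determine the keys of all guards in $\mathcal P_j$, as well as $\mathbf e_j^{-s_j}$. The remaining term of (6) is
$$\xi_t^{s_j}\mathbf e_j^{s_j}=(\alpha^*_j\xi_t^{s_j})\,\mathbf a'_j(\alpha^*_{<j}).$$
Thus $F_j$ determines every gradient through epoch $j$. If $M$ is the learner's complete advice string, then $(F_j,M)$ determines its actions and their coefficients in that epoch.

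We measure mutual information in nats. A sign with mean $\pm\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a uniform sign. Therefore
$$\mathrm I(\alpha_j^*;F_j)=\mathrm I(\alpha^*_j;Y_j)\le\ell\delta^2=1/64.$$
The chain rule, applied in the order $Z,Y_1,\alpha_1^*,Y_2,\alpha^*_2,\dots$, bounds $\sum_j\mathrm I(\alpha_j^*;M\mid F_j)$ by the entropy of $M$, which is at most $(L/8)\ln2$. The numbers $\iota_j=\mathrm I(\alpha^*_j;F_j,M)$ therefore have average at most $1/64+(\ln2)/8<1/8$.

If $\alpha_j^*$ were independent of $(F_j,M)$, then $\epsilon_{t,i}$ would have mean $1/2$. Pinsker's inequality gives $\mathbb E[\epsilon_{t,i}]\ge1/2-\sqrt{\iota_j/2}$. Averaging over epochs and using concavity of the square root proves the lemma. ∎

#### Completing the Proof

Let $\mathcal E$ be the event that the conclusions of Lemmas 2 and 3 both hold. It has probability at least $7/8$ and does not depend on the coins. As comparator, take the sum of the learners' points $\mathbf c(\alpha^*)$.

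The coins of round $t$ are independent of the keys, the construction of the sets and the actions in that round. We may therefore replace $\mathbf p_t$ by $\boldsymbol\mu_j$ in expectation. Lemmas 3 and 4 give
$$\mathbb E[\mathrm{Regret}\cdot\mathbf 1_{\mathcal E}]\ge2\delta\sum_{i\le L}\sum_{t\le L\ell}\mathbb E[\epsilon_{t,i}\mathbf 1_{\mathcal E}]\ge2\delta L^2\ell\Big(\frac14-\frac18\Big)=\frac{L^2\sqrt\ell}{32}.$$
Hence some fixed instance in $\mathcal E$ has at least this expected regret over the seed. That instance satisfies Assumptions 1 and 2. Since $GD=1240L$ and $\ell\ge T/(2L)$, its expected regret is at least $10^{-5}GD\sqrt{LT}$. ∎

### Proofs of Theorem 1 and Corollary 1

The upper bound in Theorem 1 follows from Theorem 2 with uniform averaging and from Theorem 3.

For the lower bound, put $\Lambda=\min\{n,\sqrt d,T/\log_2^2T\}$. We must show that the regret is $\Omega(GD\sqrt{\Lambda T})$.

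If $\Lambda\ge640$, let $L=2^h$ be the largest power of two not exceeding $\Lambda/320$. Then $n\ge L$ and $d\ge10^5L^2$. Also $h\le\log_2T$, so $Lh^2\le T$. Theorem 4 applies, with $L>\Lambda/640$.

If $\Lambda<640$, give one learner the segment $[-D,D]$ on a coordinate axis, and give the others $\{\mathbf 0\}$. Use independent uniform gradients $\pm G$ along that axis. By Khintchine's inequality, the expected regret is at least $GD\sqrt{T/2}$, which suffices. This proves Theorem 1.

For Corollary 1, let $n=\lceil\sqrt d\,\rceil$ learners run the given method on their own sets, with the gradients $\mathbf g_t$ and a shared seed. This is a local protocol in which all learners use the same queries and weights. Their joint action is exactly the action of the method on $\mathcal K$ with the valid oracle $\sum_i\mathcal O_{\mathcal K_i}$. The lower bound just proved uses linear losses, so the corollary follows. ∎

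## Conclusion and Future Work

We determined the minimax regret of online learning over a sum of private sets when only gradients are shared. Relative to a central planner, the regret grows by a factor of order $\min\{\sqrt n,\ d^{1/4},\ \sqrt T/\log T\}$. When the middle term is smallest, D-FPL with uniform averaging is optimal up to a constant among all local protocols.

Theorem 4 shows that a small constant multiple of $\sqrt d$ bits of advice per learner does not improve the rate in that regime. We do not know how many bits are needed to recover the planner's $\mathcal O(\sqrt T)$ regret.
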